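# When do agreeing marginal structures have a combined model structure?

Claude

*Autonomous unpublished manuscript*

**Summary**

Suppose that a graph is given on every set of at most $r$ out of $n$ variables, and that these graphs agree under marginalization. We ask how large $r$ must be to guarantee that the graphs on at most $s$ variables have a combined model structure. If all the given graphs are decomposable and $s\ge4$, then $r=2s-3$ suffices, and for $n\ge 2s-3$ nothing smaller does. Without decomposability, $r=8$ suffices for $s\le4$, but for $s=5$ the threshold is linear in $n$. For large $s\le n/10$ it is $n-\Theta(n\log s/s)$. If the only possible maximal structure has treewidth $\tau$, then $r=\tau+5s-7$ always suffices, whereas $r=\tau$ can fail whenever $\tau\ge s\ge5$. The examples for the last three lower bounds are realized by strictly positive discrete distributions whose marginals on at most $r$ variables are all faithful to their graphs. For the linear bound, the variables are binary.

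*Key words and phrases.* combined model structure, decomposable graph, faithfulness, haven, Markovian subgraph, treewidth.

## 1 Introduction

Kim (2004) studied how to recover the graph of a decomposable model from the graphs of its marginals. His theory takes these to be Markovian subgraphs of one joint graph, so that a combined model structure (CMS) exists from the outset. In his closing section he proposes to determine the interaction graph of every set of at most $r$ variables and to combine the results. The existence of a CMS is then not given. What can be checked directly is that the graphs are decomposable and agree on their overlaps. We determine how far such checks can replace the assumption of a joint graph, and what is lost without decomposability.

Consider the following five decomposable structures, written in terms of their cliques:

$$[1234],\quad [123][125],\quad [124][125],\quad [134][345],\quad [234][345]. \tag{1}$$

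Any two of them reduce to the complete graph on the three variables they share. Yet each of the edges $15,25,35,45$ is missing from one of them. Node 5 would be isolated in a CMS, although it is isolated in none of the marginals. So no CMS exists.

We may hope that agreement of somewhat larger marginals rules out such examples. For decomposable marginals it does: for $s\ge 4$, agreement up to size $2s-3$ allows the marginals up to size $s$ to be combined, and this size is best possible (Section 3).

In general it does not. For all large $n$ there is a strictly positive distribution of $n$ binary variables such that every marginal on at most $cn$ variables is faithful to a graph, and yet the marginals on five variables have no CMS. Here $c>0$ is a constant. If "five" is replaced by a larger constant and more states are allowed, $c$ can be taken arbitrarily close to 1 (Section 4). Upper bounds show that these examples have the right order, both in terms of $n$ and in terms of treewidth, and that five cannot be lowered (Section 5).

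Pearl and Paz (1987) characterized graph separation by axioms on statements of all orders; see also de Campos (1996) for decomposable graphs and Sadeghi (2017) for faithfulness. These results concern the case $r=n$. Korhonen, Fomin and Parviainen (2024) determined the order of the tests needed to learn a graph, assuming that the distribution is faithful to one. Keret, Taeb and Shojaie (2026) study reconstruction from the Markovian subgraphs of a given joint graph. Vorob'ev (1962) and Massa and Lauritzen (2010) combine distributions and families of distributions. We know of no earlier bound on the order of agreement that forces a joint graph to exist.

Our main construction hides a defect in a part of a graph that the observer cannot reach. This idea comes from the work of Tseitin (1968) and Cai, Fürer and Immerman (1992), and we implement it with the havens of Seymour and Thomas (1993).

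Section 2 fixes notation. Section 3 treats decomposable marginals, Section 4 gives the constructions, and Section 5 gives the upper bounds. Section 6 discusses consequences. Terminology and one proof are in the appendices.

## 2 Preliminaries

Let $\mathcal G$ be an undirected graph on $V$, with $|V|=n$. For $A\subseteq V$, the *Markovian subgraph* $\mathcal G_A$ joins $u,v\in A$ when $\mathcal G$ has a $u$–$v$ path with no inner node in $A$. By expanding edges into paths and contracting paths, we see that $(\mathcal G_A)_B=\mathcal G_B$ for $B\subseteq A$. Likewise, a set $S\subseteq A$ separates two nodes of $A$ in $\mathcal G_A$ if and only if it does so in $\mathcal G$.

**Definition 2.1.** *An* $r$-system *assigns a graph $\mathcal G^A$ on $A$ to every $A\subseteq V$ with $|A|\le r$, so that $(\mathcal G^A)_B=\mathcal G^B$ for $B\subseteq A$. For $2\le s\le r$, it is* $s$-combinable *if some graph $\mathcal K$ on $V$ satisfies $\mathcal K_A=\mathcal G^A$ whenever $|A|\le s$. Such a $\mathcal K$ is called a CMS.*

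Throughout, $k=s-2$. For $|S|\le r-2$ and distinct $u,v\notin S$, write $\langle u|S|v\rangle$ if $uv$ is not an edge of $\mathcal G^{S\cup\{u,v\}}$. Equivalently, $S$ separates $u$ from $v$ in one, and hence in every, $\mathcal G^A$ with $A\supseteq S\cup\{u,v\}$.

If $|S|\le r-3$, any three nodes can be examined together with $S$. Not being separated by $S$ is therefore an equivalence relation on $V\setminus S$, and we call its classes the *$S$-blocks*. We will constantly use the following fact:

*For $A\supseteq S$, the components of $\mathcal G^A-S$ are the nonempty intersections of $A$ with the $S$-blocks.*

**Lemma 2.2.** *Let $Z$ be inclusion-minimal with $\langle u|Z|v\rangle$, where $|Z|\le r-3$, and let $B$ be the $Z$-block of $u$. If $A\supseteq Z$ meets $B$ and $|A|\le r$, then every node of $Z$ has a neighbor in $A\cap B$ in $\mathcal G^A$.*

**Proof:** Take $z\in Z$ and $b\in A\cap B$. By minimality, $\mathcal G^{Z\cup\{u,v,b\}}$ has a $u$–$v$ path that meets $Z$ only in $z$. Since $b$ is in the block of $u$, the set $Z\setminus\{z\}$ does not separate $b$ from $z$. So $\mathcal G^A$ has a path from $b$ to $z$ avoiding $Z\setminus\{z\}$. The node before $z$ on this path is in $B$. □

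The *candidate graph* $\mathcal H$ joins $u$ and $v$ unless $\langle u|T|v\rangle$ for some $T$ with $|T|\le k$. This is the usual graph of low-order tests, as in Korhonen et al. (2024).

**Lemma 2.3.** *Every CMS is an edge-subgraph of $\mathcal H$. If $r\ge s+1$, the system is $s$-combinable if and only if*

$$\langle u|S|v\rangle\quad\text{whenever } |S|\le k \text{ and } S \text{ separates } u \text{ from } v \text{ in }\mathcal H. \tag{2}$$

*In that case $\mathcal H$ is the unique maximal CMS.*

**Proof:** An edge of a CMS is an edge of every Markovian subgraph containing its ends, which gives the first assertion. A separation in $\mathcal H$ therefore holds in every CMS, so (2) is necessary.

If $|S|\le k$, each edge of $\mathcal H-S$ lies within an $S$-block. Hence the converse of (2) always holds. Under (2), taking $S=A\setminus\{u,v\}$ gives $\mathcal H_A=\mathcal G^A$ for $|A|\le s$. □

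## 3 Decomposable marginal structures

**Theorem 3.1.** *Let $s\ge4$ and $r\ge2s-3$. An $r$-system of decomposable graphs is $s$-combinable. Its maximal CMS $\mathcal H$ is decomposable, and the minimal separators of $\mathcal H$ are exactly those of the graphs $\mathcal G^A$ with $|A|\le s$.*

**Proof:** We have $r\ge2k+1\ge k+3$. Call $S$ *prime* if $|S|\le k$ and $S$ is minimal with $\langle u|S|v\rangle$ for some $u,v$. The prime sets are the minimal separators of the $\mathcal G^A$ with $|A|\le s$.

We first show that such an $S$ is complete in $\mathcal H$. Suppose that $a,b\in S$ and $\langle a|T|b\rangle$, with $|T|\le k$. By Lemma 2.2, $\mathcal G^{S\cup T\cup\{u\}}$ has an $a$–$b$ path whose inner nodes are in the $S$-block of $u$. So $T$ meets this block, and in the same way it meets the block of $v$. By Lemma 2.2 again, $S$ is a minimal separator of the decomposable graph $\mathcal G^{S\cup T}$. It is therefore complete there, contrary to $\langle a|T|b\rangle$.

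It follows that $\mathcal H$ is decomposable. Indeed, two nonadjacent nodes on a chordless cycle would be separated by a prime set, which would contain two nonadjacent nodes of the cycle.

Next, fix any set $S$ and distinct nodes $u,v\notin S$. We claim that if no prime $T\subseteq S$ satisfies $\langle u|T|v\rangle$, then $u$ and $v$ are connected in $\mathcal H-S$. We use induction on the number of prime sets $T$ with $\langle u|T|v\rangle$. If there are none, $uv$ is an edge of $\mathcal H$. Otherwise choose a minimal such $T$ and a node $t\in T\setminus S$. Let $B_u,B_v$ be the $T$-blocks of $u,v$.

Let $T'$ be prime with $\langle u|T'|t\rangle$. By Lemma 2.2 applied in $\mathcal G^{T\cup T'\cup\{u\}}$, the set $T'$ meets $B_u$. Being complete in $\mathcal H$, it misses $B_v$. By the lemma applied in $\mathcal G^{T\cup T'\cup\{v\}}$, the nodes $t$ and $v$ then lie in the same $T'$-block. Hence $\langle u|T'|v\rangle$.

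Thus every prime set separating $u$ from $t$ also separates $u$ from $v$, and $T$ is not among these sets. The induction hypothesis applies to $u,t$, and by symmetry to $t,v$. This proves the claim.

The claim gives (2), so $\mathcal H$ is a CMS and every prime set is a minimal separator of $\mathcal H$. The claim also shows that every minimal separator of $\mathcal H$ is prime. □

**Example 3.2.** The value $2s-3$ cannot be lowered when $n\ge2s-3$. Take disjoint $k$-sets $S,T$ and a further node $u$, and leave all other nodes isolated. Make $S\cup T$ complete. Obtain $\mathcal K$ by joining $u$ to $S$, and $\mathcal K'$ by joining $u$ to $T$ instead.

We have $\mathcal K_A=\mathcal K'_A$ if $u\notin A$, and also if $A$ contains neither $S$ nor $T$. For $|A|\le2k$, put $\mathcal G^A=\mathcal K'_A$ if $T\subseteq A$, and $\mathcal G^A=\mathcal K_A$ otherwise. No such $A$ contains $S\cup T\cup\{u\}$, so this is a $(2s-4)$-system. Its graphs are decomposable.

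Now $\langle u|S|t\rangle$ for $t\in T$, and $\langle u|T|a\rangle$ for $a\in S$. Thus $u$ is isolated in $\mathcal H$. But $\mathcal G^{\{u,a\}}$ has an edge, so there is no CMS. The list (1) is the case $s=4$. □

Theorem 3.1 gives, for these systems, conclusions of the kind stated in Theorems 4.4, 4.7 and 4.8 of Kim (2004), without assuming a joint graph. We have not used those theorems, and Theorem 4.4 needs an additional hypothesis. All proper marginals of the complete bipartite graph $K_{3,3}$ are decomposable, but their maximal CMS is $K_{3,3}$ itself.

## 4 Agreeing marginals without a combined model structure

Let $\mathcal F$ be a graph on $W$ with maximum degree at most $k$ and treewidth at least $r$, where $r\ge s$. By the theorem of Seymour and Thomas (Appendix A), we can choose a component $\beta(A)$ of $\mathcal F-A$ for every $A\subseteq W$ with $|A|\le r$, so that

$$\beta(A)\subseteq\beta(B)\quad\text{for }B\subseteq A. \tag{3}$$

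Let $V=W\cup\{x\}$, where $x$ is a new node. For $w\in W$, let $\mathcal F^w$ be $\mathcal F$ together with the edge $xw$. For $A\subseteq V$ with $|A|\le r$, define

$$\mathcal G^A=(\mathcal F^w)_A,\qquad w\in\beta(A\cap W). \tag{4}$$

In each marginal, $x$ thus appears to be attached to some unobserved node.

**Theorem 4.1.** *The graphs (4) form an $r$-system that is not $s$-combinable. Its candidate graph is $\mathcal F$ with $x$ added as an isolated node.*

**Proof:** The graph (4) is $\mathcal F_{A\cap W}$ together with, if $x\in A$, the edges from $x$ to $bd(\beta(A\cap W))$. So it does not depend on $w$. By (3), a node $w$ that serves for $A$ serves for all subsets of $A$. Hence the graphs form a system.

For $y\in W$, no component of $\mathcal F-(\{y\}\cup bd(y))$ is adjacent to $y$. Therefore $\langle x|bd(y)|y\rangle$, and $x$ is isolated in $\mathcal H$. Nonadjacent nodes $y,y'$ of $\mathcal F$ are also separated by $bd(y)$, while edges of $\mathcal F$ occur in every $\mathcal G^A$ containing their ends. This identifies $\mathcal H$.

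Finally, take $y\in\beta(\emptyset)$. By (3), $\beta(\{y\})$ is a component of $\beta(\emptyset)-y$, so it is adjacent to $y$. Thus $\mathcal G^{\{x,y\}}$ has an edge, which is impossible for a CMS in which $x$ is isolated. □

We next show that these graphs are the marginal structures of a contingency table with no empty cells.

**Theorem 4.2.** *There is a strictly positive distribution $P$ of $\mathbf X_V$, with at most $2^k$ states per variable, such that $P_A$ is faithful to the graph (4) whenever $|A|\le r$. If $\mathcal F$ is a line graph, all variables can be taken binary.*

**Proof:** Choose a graph $\Gamma$ and a partition of its edges into nonempty connected sets $D_v$, $v\in W$, such that $u$ and $v$ are adjacent in $\mathcal F$ exactly when $D_u$ and $D_v$ share an endpoint. For a line graph the $D_v$ can be single edges. In general, subdivide every edge of $\mathcal F$ and let $D_v$ consist of the edges at $v$. An isolated node receives a separate edge of its own.

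*A family of densities.* Under a reference measure $Q$, let the variables $z_e$, one for each edge of $\Gamma$, be independent with values $2,-\frac12$ and probabilities $\frac15,\frac45$. Then $Ez_e=0$ and $Ez_e^2=1$. Let $\xi$ be an independent fair sign. Put $X_v=(z_e)_{e\in D_v}$ and $X_x=\xi$.

For $w\in W$, choose an endpoint $p_w$ of an edge in $D_w$. For $0<\varepsilon<1$, define

$$f_w=\prod_{p}\Big(1+\theta_p\prod_{e\ni p}z_e\Big), \tag{5}$$

where $p$ runs over the nodes of $\Gamma$. Here $\theta_{p_w}=\theta(1+\varepsilon\xi)$, and $\theta_p=\theta$ otherwise. The constant $\theta>0$ is so small that all factors are positive for all such $\varepsilon$. Let $g$ be the same product with every $\theta_p=\theta$.

For $A\subseteq W$ with $|A|\le r$, let $E_A$ denote integration under $Q$ over the $X_v$ with $v\in W\setminus A$. For a component $K$ of $\mathcal F-A$, put $D_K=\bigcup_{v\in K}D_v$, and let $U_K$ be the set of endpoints of $D_K$. The sets $U_K$ are disjoint, and $E_A$ leaves the factors with $p\notin\bigcup_KU_K$ unchanged.

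Expand the product of the factors with $p\in U_K$. A term survives integration only if, for each $e\in D_K$, it uses both ends of $e$ or neither. Since $D_K$ is connected, it must use all of $U_K$ or none. So this product integrates to the positive factor

$$1+\lambda_K\prod_{e\notin D_K}z_e^{\,j_K(e)}, \tag{6}$$

where $j_K(e)$ is the number of ends of $e$ in $U_K$. For $w\notin A$, the coefficient $\lambda_K$ is $\theta^{|U_K|}$, multiplied by $1+\varepsilon\xi$ if $w\in K$. The nodes of $A$ whose variables occur in (6) are exactly those of $bd(K)$.

*A joint distribution.* By (6), $E_Af_w$ is the same for all $w\in\beta(A)$. Write it as

$$E_Ag+\varepsilon\xi h_A,$$

where $h_A$ depends on neither $\varepsilon$ nor $\xi$. By (3), $E_Bh_A=h_B$ for $B\subseteq A$.

The squarefree monomials in the $z_e$ form a basis for the functions of $\mathbf X_W$. The operator $E_A$ deletes those that involve a variable outside $A$ and fixes the others. Hence a monomial has the same coefficient in every $h_A$ for which $A$ contains its variables. Let $h$ be the sum of these monomials with their common coefficients. Then $E_Ah=h_A$ for all $|A|\le r$. (This is the familiar extension of consistent marginals to a signed measure; see Abramsky and Brandenburger (2011).)

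Since $g>0$, we have $g+\varepsilon\xi h>0$ for small $\varepsilon$. Let $P$ have density proportional to this function with respect to $Q$. The density of $P_{A\cup\{x\}}$ is proportional to $E_Af_w$ with $w\in\beta(A)$, and that of $P_A$ is proportional to $E_Ag$.

*Faithfulness.* Each of these marginal densities is a product of factors (6) and unchanged factors of (5). Every factor depends on a complete set of the corresponding graph (4). So the marginal is globally Markov with respect to that graph.

Conversely, every edge $ab$ of that graph has a factor involving both $X_a$ and $X_b$. Choose a binary coordinate of each that occurs in this factor. Fix all other coordinates at their larger values. As a function of the two chosen coordinates, every factor has the form $1+c\varphi\psi$ with $c>0$. Each of $\varphi,\psi$ is one of $1$, $z_e$, $z_e^2$, $1+\varepsilon\xi$, and hence is nondecreasing in its coordinate.

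The determinant of this $2\times2$ table is $c\,\Delta\varphi\,\Delta\psi$, where $\Delta$ denotes the increment. So every factor has odds ratio at least 1, and the chosen factor has odds ratio greater than 1. Therefore $X_a$ and $X_b$ are dependent given the other variables of the marginal.

Applied to the marginal on $S\cup\{a,b\}$, this shows that $X_a\perp\!\!\!\perp X_b\mid\mathbf X_S$ implies $\langle a|S|b\rangle$. This proves faithfulness. □

**Corollary 4.3.** *There are constants $c>0$, $n_0$ and $s_0$ with the following property. In each case below, some strictly positive discrete distribution has faithful marginals on all sets of at most $r$ variables, and their graphs form an $r$-system that is not $s$-combinable.*

*(i) $r\ge s\ge5$ and $n$ is suitably chosen, with a candidate graph of treewidth exactly $r$.*

*(ii) $s=5$, $n\ge n_0$ and $r=\lfloor cn\rfloor$, with all variables binary.*

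*(iii) $s_0\le s\le n/10$ and $r=\lceil n-16\,n\ln s/s\rceil$.*

**Proof:** For every large even $N$ there is a cubic graph on $N$ nodes whose treewidth is at least a fixed positive multiple of $N$. This holds because cubic expanders exist (Bollobás 1988) and expanders have linear treewidth (Grohe and Marx 2009). Deleting a node lowers treewidth by at most one. So every value $r$ is the treewidth of a graph of maximum degree at most 3, which gives (i).

For (ii), subdivide every edge of such a cubic graph and take the line graph. The result is cubic, has $3N$ nodes, and has the original graph as a minor. Choose $N$ as large as possible subject to $3N\le n-1$, and add isolated nodes to obtain a line graph $\mathcal F$ on $n-1$ nodes.

For (iii), put $N=n-1$, $j=\lfloor k/2\rfloor$ and $m=\lceil5N\ln k/k\rceil$. Take $j$ independent uniform permutations of $N$ nodes, and join every node to its images, discarding loops. The maximum degree is at most $k$. The probability that some two disjoint $m$-sets have no edge between them is at most

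$$(eN/m)^{2m}\exp(-jm^2/N)<1,$$

since $eN/m\le k$ and $jm/N>2\ln k$ for large $k$. Choose $\mathcal F$ with no such pair.

If $|A|\le N-3m$, then $\mathcal F-A$ has a component with at least $m$ nodes. Otherwise some union of components has between $m$ and $2m-1$ nodes, and it has no edge to the remaining nodes, which number more than $m$. Any two of these large components intersect or are joined by an edge. They therefore form a haven, and $\mathcal F$ has treewidth at least $N-3m$. For large $s_0$ we have $N-3m\ge r\ge s$. □

## 5 How much agreement is enough

The examples of Section 4 require large treewidth. We now show that every example does, once $r$ is large compared with $s$.

**Theorem 5.1.** *If the candidate graph of an $r$-system has treewidth $\tau$ and $r\ge\tau+5s-7$, then the system is $s$-combinable.*

By Corollary 4.3(i), $r=\tau$ is not sufficient for any $\tau\ge s\ge5$. In that range the threshold is therefore $\tau+O(s)$.

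**Proof:** We have $r\ge\tau+5k+3$. Let $V=L\cup S\cup R$ be a partition with $|S|\le k$ and no edge of $\mathcal H$ between $L$ and $R$. By Lemma 2.3, it suffices to show that $\langle u|S|v\rangle$ for $u\in L$, $v\in R$.

Take tree decompositions of width at most $\tau$ of the subgraphs of $\mathcal H$ induced by $L$ and $R$. Add $S$ to every bag, and join the two trees through a new bag $S$. Insert intermediate bags so that adjacent bags $V_p,V_q$ satisfy $|V_p\setminus V_q|\le1$. All bags have size at most $\tau+k+1$.

A tree edge $e=pq$ partitions $V$ into $S_e=V_p\cap V_q$, the remaining nodes $L_e$ on the side of $p$, and the remaining nodes $R_e$ on the side of $q$. No edge of $\mathcal H$ joins $L_e$ to $R_e$. One tree edge gives the partition $(L,S,R)$.

A *piece* is a pair $(B,Z)$ in which $|Z|\le2k$ and $B$ is a union of $Z$-blocks. For $A\supseteq Z\cup S_e$, an edge of $\mathcal G^A$ is *bad* for this piece and $e$ if it joins $L_e$ to $R_e$ and has an end in $B$. The piece is *sound at $e$* if no such $\mathcal G^A$ has a bad edge. We prove by induction on $|B\cup Z|$ that every piece is sound at every tree edge. The piece $(V,\emptyset)$ then gives the theorem.

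If $uv$ is bad in some $\mathcal G^A$, then it is bad in the graph on $A_0=Z\cup S_e\cup\{u,v\}$. Moreover,

$$\text{every }\mathcal G^{A'}\text{ with }A'\supseteq A_0\text{ has a bad edge.} \tag{7}$$

Indeed, $uv$ expands into a path whose inner nodes avoid $Z\cup S_e$. These inner nodes lie in $B$, and some edge of the path joins $L_e$ to $R_e$.

*Smaller pieces.* Call $y\in B\cup Z$ *light* if there is a set $T$ with $|T|\le k$ and $y\notin T$ such that the $T$-block $K$ of $y$ satisfies

$$|K\cap Z|\le k\quad\text{and}\quad B\cup Z\not\subseteq K\cup T.$$

In this case put

$$B'=B\cap K,\qquad Z'=(Z\cap K)\cup\big(T\cap(B\cup Z)\big).$$

In any $\mathcal G^A$ with $A\supseteq Z\cup T$, the neighbors of a node of $B'$ lie in $(B\cup Z)\cap(K\cup T)=B'\cup Z'$. Adding two nodes at a time to $Z\cup T$, we see that $B'$ is a union of $Z'$-blocks. So $(B',Z')$ is a smaller piece, and it is sound at every tree edge.

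Suppose that two nodes of $B\cup Z$ are nonadjacent in $\mathcal H$. They lie in different $T$-blocks for some $T$ with $|T|\le k$, and one of these two blocks contains at most $k$ nodes of $Z$. So one of the two nodes is light. The nodes of $B\cup Z$ that are not light therefore form a complete set of $\mathcal H$. Root the tree at a bag containing this set.

*From the leaves to the root.* Let $e=pq$, where $q$ is the parent of $p$. Assume that $(B,Z)$ is sound at the edges from $p$ to its children, but has a bad edge $uv$ for $e$. Put $A_1=Z\cup V_p\cup\{u,v\}$. By (7), every $\mathcal G^A$ with $A\supseteq A_1$ has a bad edge for $e$.

The end of such an edge in $L_e$ must lie in $V_p$. Otherwise it would lie in $L_{e'}$ for the edge $e'$ from some child to $p$. Since $R_e\subseteq R_{e'}$ and $S_{e'}\subseteq V_p$, the edge would be bad for $e'$.

That end is therefore the unique node $y$ of $V_p\setminus V_q$. It belongs to $B\cup Z$, because the edge has an end in $B$. It is not in the root bag, so it is light. Take $T,K,B',Z'$ as above.

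The graph $\mathcal G^{A_1\cup T}$ has a bad edge $yy'$. As $yy'$ is not an edge of $\mathcal H$, we have $\langle y|T'|y'\rangle$ for some $T'$ with $|T'|\le k$. The set $A_2=A_1\cup T\cup T'$ has at most $\tau+5k+3$ nodes.

In $\mathcal G^{A_2}$, the edge $yy'$ expands into a path with at least one inner node, and the inner nodes avoid $Z\cup T\cup S_e$. They lie in $B$ because one end of the path does, and in $K$ because $y$ does. So every edge of the path has an end in $B'$. One of these edges joins $L_e$ to $R_e$, contradicting the soundness of $(B',Z')$. □

We finally consider the worst case over all candidate graphs. Let $\rho(n,s)$ be the least $r\ge s$ such that every $r$-system on $n$ nodes is $s$-combinable.

**Theorem 5.2.** *There are constants $c>0$, $n_0$ and $s_0$ such that:*

*(i) $\rho(n,s)\le8$ for $s\le4$;*

*(ii) $\rho(n,s)>cn$ for $s\ge5$ and $n\ge n_0$;*

*(iii) for $s_0\le s\le n/10$,*

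$$n-16\,\frac{n\ln s}{s}\ \le\ \rho(n,s)\ \le\ n-\frac1{10}\,\frac{n\ln s}{s}.$$

**Proof:** The lower bounds follow from Corollary 4.3, since $\rho(n,s)$ is nondecreasing in $s$. For the upper bounds, see Appendix B. □

## 6 Further discussion and conclusion

For decomposable marginals, the existence of a CMS can be certified by agreement on about twice as many variables as are to be combined. In general, agreement on 99 percent of the variables can fail to certify it for marginals of a fixed size. This is so even if the graphs are determined without error from a strictly positive table.

In Theorem 4.1, the separations among any $r$ nodes are those of an actual graph $\mathcal F^w$ on $V$. They therefore satisfy every universal rule that is valid for graph separation and mentions at most $r$ nodes. Consequently, the separation statements with at most three conditioning nodes cannot be characterized by universal rules on a bounded number of nodes.

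Theorem 4.2 has no counterpart for nonsingular normal distributions of scalar variables. Suppose that the marginal interaction graphs of such a distribution form an $(s+1)$-system, and let $|T|\le k$. Variables in distinct $T$-blocks are pairwise independent given $\mathbf X_T$, so by normality the blocks are mutually independent given $\mathbf X_T$. The joint interaction graph is then an edge-subgraph of $\mathcal H$, and (2) follows from the global Markov property.

We have not optimized the constants in Section 5. We also do not know whether the variables in Corollary 4.3(iii) can be taken binary.

## Appendix A: Graphical terminology

The graph $\mathcal G-S$ is obtained by deleting the nodes of $S$. The boundary $bd(B)$ is the set of nodes outside $B$ with a neighbor in $B$. A *minimal separator* is an inclusion-minimal set separating some two nodes. A graph is decomposable if and only if it has no chordless cycle of length at least four, and if and only if all its minimal separators are complete (Lauritzen 1996, Proposition 2.5).

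A distribution is *faithful* to a graph if its conditional independences between disjoint sets of variables are exactly the separations of the graph. For a positive distribution, this graph is then its interaction graph.

A *tree decomposition* assigns sets of nodes, called bags, to the nodes of a tree. The bags containing any given node must form a nonempty subtree, and every edge must lie in a bag. It follows that every complete set lies in a bag. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width. Taking a minor does not increase treewidth.

A *haven of order $r+1$* chooses a component $\beta(A)$ of $\mathcal G-A$ for each $|A|\le r$, so that any two chosen components intersect or are joined by an edge. This implies (3). Seymour and Thomas (1993) proved that such a haven exists if and only if the treewidth is at least $r$.

## Appendix B: Upper bounds in Theorem 5.2

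In both parts we verify (2). Let $V=L\cup S\cup R$ be a partition with $|S|\le k$ and no edge of $\mathcal H$ between $L$ and $R$.

**Part (i).** Take $s=4$ and $r=8$. The graphs $\mathcal G^{A\cup S}-S$, $|A|\le6$, form a 6-system on $L\cup R$. It therefore suffices to prove the following statement.

*In a 6-system on a disjoint union $L\cup R$, suppose that every $x\in L$ is separated from every $y\in R$ by some set of at most two nodes. Then $\langle x|\emptyset|y\rangle$ for all such pairs.*

We use induction on the number of nodes and assume that $L$ and $R$ are nonempty. A *side* is the $Z$-block of $u$, where $|Z|\le2$ and $Z$ is minimal with $\langle u|Z|v\rangle$ for some $u,v$. As in Mader's (1972) arguments on fragments, choose a smallest side $B$. Let $Z,u,v$ be as in its definition, and let $B^*$ be the $Z$-block of $v$.

Suppose that $|T|\le2$, that $T$ meets $B$, and that a $T$-block $K$ meets $B$ and misses $Z$. For $b\in K\cap B$ and $b'\in K$, the graph $\mathcal G^{Z\cup T\cup\{b,b'\}}$ has a $b$–$b'$ path inside $K$. This path avoids $Z$, so $b'\in B$. Hence

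$$K\subsetneq B,\quad\text{and }K\text{ is not a side.} \tag{8}$$

We claim that no $b\in B$ is separated from any $b'\in B\cup Z$ by at most two nodes. Otherwise, let $T$ be a minimal such separator. By Lemma 2.2, $T$ meets $B$. The $T$-blocks of $b$ and $b'$ are sides, so by (8) both meet $Z$. Thus $Z=\{a,a'\}$, with $a$ in the block of $b$ and $a'$ in that of $b'$. Since $T$ separates $a$ from $a'$, Lemma 2.2 shows that it also meets $B^*$. Write $T=\{t,t^*\}$, with $t\in B$ and $t^*\in B^*$.

In $\mathcal G^{\{a,a',t,t^*,b\}}$, the node $b$ is adjacent to $t$, but not to $a'$ or $t^*$. By Lemma 2.2, $ta'$, $t^*a$ and $t^*a'$ are edges. So the neighbor set $T'$ of $b$, which is $\{t\}$ or $\{a,t\}$, is a minimal separator of $b$ and $a'$. The $T'$-block of $b$ is a side and misses $Z$, contrary to (8). This proves the claim.

By the claim we may assume that $B\cup Z\subseteq L$. We show that the hypothesis survives the deletion of $B$. Let $x\in L\setminus B$, $y\in R$ and $\langle x|T|y\rangle$, where $|T|\le2$ and $T$ meets $B$. In $\mathcal G^{Z\cup T\cup\{x,y\}}$, an $x$–$y$ path that meets $B$ contains two nodes of $Z$. So we may replace $T$ by $T\setminus B$, adding a node of $Z\setminus\{x\}$ if $|Z|=2$.

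By induction, $\langle x|\emptyset|y\rangle$ for $x\in L\setminus B$ and $y\in R$. If $Z=\emptyset$, then $B$ is itself an $\emptyset$-block. Otherwise, by Lemma 2.2, it lies in the $\emptyset$-block of a node of $Z$. In either case the conclusion also holds for $x\in B$. □

**Part (iii).** Put $r=n-\lceil n\ln s/(10s)\rceil$ and $m=n-r+2$. Since $s\le n/10$, we have $m\le n(\ln s+3)/(10s)$. We may assume that $|R|\ge(n-k)/2$. For large $s_0$,

$$\frac{|R|}2\ge m+k,\qquad \frac n2\Big(1-\frac{4k}n\Big)^m\ge\frac n2e^{-6sm/n}\ge\frac n2e^{-1.8}s^{-0.6}\ge m. \tag{9}$$

For disjoint sets $U,W$ with $|U|+|W|\ge m$, the complement $C$ of $U\cup W$ has at most $r-2$ nodes. Write $U\parallel W$ if $\langle u|C|w\rangle$ for all $u\in U$, $w\in W$. Two rules hold.

(a) If $U\parallel W$, $U'\subseteq U$, $W'\subseteq W$ and $|U'|+|W'|\ge m$, then $U'\parallel W'$.

(b) If $U_i\parallel W_i$ for all $i$ and $|\bigcap_i(U_i\cup W_i)|\ge m$, then $\bigcap_iU_i\parallel\bigcup_iW_i$.

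Rule (a) holds because a superset of a separator is a separator. For (b), take $u\in\bigcap U_i$ and $w\in\bigcup W_i$. Let $A$ consist of $u$, $w$ and the complements of all the sets $U_i\cup W_i$. Then $|A|\le r$. No edge of $\mathcal G^A$ joins $U_i$ to $W_i$, so none joins $\bigcap U_i$ to $\bigcup W_i$. The complement of these two sets is contained in $A$, and it separates $u$ from $w$ in $\mathcal G^A$.

Fix $x\in L$. For each $y\in R$, choose $T_y$ with $|T_y|\le k$ and $\langle x|T_y|y\rangle$. Let $U_y$ be the $T_y$-block of $x$, and let $W_y$ be the union of the other $T_y$-blocks. Then $U_y\parallel W_y$.

Let $J_0$ be the set of nodes that lie in at most $2k|R|/n$ of the sets $T_y$. By Markov's inequality, $|J_0|\ge n/2$. By the same inequality, for any $J\subseteq J_0$ at least half of the $y\in R$ satisfy $|T_y\cap J|\le4k|J|/n$.

Choose distinct $y_1,\dots,y_{m-1}\in R$ successively, so that $J_i=J_{i-1}\setminus T_{y_i}$ satisfies $|J_i|\ge(1-4k/n)|J_{i-1}|$. By (9), there remain at least $k$ choices of $y_m$ with the same property, and each gives $|J_m|\ge m$. For each of these choices, rules (b) and (a) yield

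$$\{x\}\parallel\{y_1,\dots,y_m\}.$$

These statements share the $m$ nodes $x,y_1,\dots,y_{m-1}$. By (b), $\{x\}\parallel R'$ for a set $R'\subseteq R$ with $|R'|\ge m+k-1$.

For any $y\in R$, the set $(R'\cup\{x\})\setminus T_y$ has at least $m$ nodes. Combining $\{x\}\parallel R'$ with $U_y\parallel W_y$ therefore gives $\{x\}\parallel R'\cup\{y\}$. Repeating this step, we obtain $\{x\}\parallel R$.

This holds for every $x\in L$, and $|R|\ge m$. A last application of (b) gives $R\parallel L$, which is (2). □
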